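# The Poor Local Minima of Witsenhausen's Problem with Volatile State and Cheap Control Are Slopey Lloyd–Max Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ajorlou and Jadbabaie found local minima of Witsenhausen's problem near optimal scalar quantizers. We ask whether there are others. We assume that the state variance $\sigma^2$ is large and the control weight $k^2$ is of order $\sigma^{-2}$. A local minimum is a pair of strategies that cannot be improved by a uniformly small change of the second controller together with any change of the first. We prove that every local minimum whose cost exceeds a fixed multiple of the optimum is a slopey Lloyd–Max quantizer with finitely many levels, and that the number of levels determines it uniquely. This lets us count these local minima. It also implies that, in the same regime, every local minimum in the $L^2$ topology on the first controller is within a constant factor of optimal.

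## I. Introduction

Witsenhausen [1] gave a two-stage linear-quadratic-Gaussian team problem in which an optimal pair of controllers exists but need not be affine. Quantizers can beat affine controllers by an unbounded factor [2], and explicit strategies come within a constant factor of the optimum [3]. The problem is nonconvex, and numerical methods for it typically improve a strategy step by step [4]–[6]. It therefore matters where such improvement can stop.

Most structural results concern the global optimum. Wu and Verdú [7] showed that the optimal first controller is strictly increasing and has a real analytic left inverse. Lu and Li [8] found the parameters for which it is linear. Etesami and Touri [9] showed that otherwise it has no closed form, and they survey recent results on its jumps. For $k=1/5$ and $\sigma=5$, Quartz et al. [10] proved that it is a staircase near the origin.

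Ajorlou and Jadbabaie [11] studied local minima by treating the problem as a game between a leader and a follower. For large $\sigma$ and $k\sigma$ of order one, they constructed locally optimal equilibria near Lloyd–Max quantizers with an odd number of levels, at least 51. Some of these are within a constant factor of optimal, and others are far from it. Their construction does not say what lies outside these neighborhoods, or how many equilibria each neighborhood contains. In noiseless cheap talk with finitely many messages, such questions reduce to quantization theory [12], [13]. Here the leader has a continuum of actions, and equilibria need not resemble quantizers at all.

This paper proves a converse to [11]. Suppose that $\sigma$ is large and $k\sigma$ is bounded above and below. For each $N$ up to a constant times $\sigma/\sqrt{\ln\sigma}$, exactly one equilibrium lies near the $N$-level Lloyd–Max quantizer, and it is a local minimum. Every other local minimum is within a constant factor of optimal. We assume no symmetry, tail behavior or bound on the number of jumps. We do need a notion of local minimum that allows jumps to move, and Section II gives it. We know of no earlier classification of the non-global local minima.

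The proof starts from a second-order inequality between any two actions of the leader. It expresses that moving a little probability from one action to the other, and refitting the follower, does not lower the cost. For a single jump between two atoms, the underlying second variation appears in [10, (1.2)]. Applied to arbitrary pairs, the inequality shows that two actions outside the far tails are either nearly equal or far apart. The leader's strategy is therefore a staircase there.

The harder task is to exclude irregular staircases, with crowded steps, rarely used levels, or extra levels in the tails. We show that noise pushes neighboring steps apart, and that a slowly varying quantity links the size of the steps to the total cost. One small step in a wide central range then forces the whole cost to be small. If there is no such step, Lloyd's equations hold almost exactly and the staircase ends after finitely many steps. A contraction argument gives uniqueness.

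## II. Model

The state is $X\sim N(0,\sigma^2)$, with density $\rho$. The leader sees $X$ and plays $V=f(X)$. The follower sees $Y=V+Z$, where $Z\sim N(0,1)$ is independent of $X$, and plays $g(Y)$. The cost is
$$U(f,g)=k^2\,\mathbb E(X-V)^2+\mathbb E(V-g(Y))^2, \tag{1}$$
and $U^*$ is its minimum. With $r=k^2/(1+k^2)$, the cost used in [11] is $(1-r)U$. We consider only pairs of finite cost, and identify strategies that agree almost everywhere.

A pair is an *equilibrium* if
$$g(y)=\mathbb E[V\mid Y=y],\qquad f(x)\in\arg\min_a\{k^2(x-a)^2+J(a)\}, \tag{2}$$
where $J(a)=\mathbb E(a-g(a+Z))^2$. Then $f$ may be taken nondecreasing, and both limits $f(x\pm)$ are minimizers. Let $\Gamma$ be the set of pairs $(x,f(x\pm))$.

Write $\phi$ and $\bar\Phi$ for the standard normal density and tail, and $p$ for the density of $Y$. Bayes' rule gives the standard identities
$$g=y+\frac{p'}p,\qquad g'=\operatorname{Var}(V\mid Y=y),\qquad \mathbb E[e^{t(V-a)}\mid Y=y]=\exp\int_y^{y+t}(g-a). \tag{3}$$
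Conditioning on $Y=y$ can only lower $\mathbb E(V-y)^2$. Hence $g$ grows at most linearly, $g'$ grows at most quadratically, and $J$ is smooth.

**Definition 1.** A pair $(f,g)$ is a *local minimum* if, for some $\delta>0$, we have $U(\tilde f,\tilde g)\ge U(f,g)$ for all $\tilde f$ and all $\tilde g$ with $\|\tilde g-g\|_\infty\le\delta$.

**Definition 2.** An equilibrium is *stable* if, for all smooth compactly supported $\zeta$ and $h$, the function $t\mapsto U(f\circ(\mathrm{id}+t\zeta),\,g+th)$ has a local minimum at $t=0$.

Every local minimum is a stable equilibrium. We prove existence in the stronger sense and classification in the weaker sense. Local optimality is tested in [11] by uniformly small changes of $f$. Such changes cannot move a jump, and we do not classify the equilibria that pass only that test.

Throughout, we fix $K\ge1$ and assume
$$K^{-1}\le k\sigma\le K,\qquad \sigma\ge\sigma_0(K). \tag{4}$$
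For large $\sigma$ this includes the regime of [11]. Put $\ell=\sqrt{\ln\sigma}$. Constants, including those in $O(\cdot)$, depend only on $K$, and $o(1)$ refers to $\sigma\to\infty$. We fix a large $C_0$, as required by Lemma 4, and set
$$L_0=500+4C_0^2,\qquad n=8L_0^2+2,\qquad L=100n.$$
Thus $\rho(x)\ge\sigma^{-n}$ for $|x|\le4L_0\sigma\ell$.

## III. Slopey Lloyd–Max Equilibria

The $N$-level quantizer of $X$ with least mean squared error is unique, and hence odd. Its levels $c_i^{\rm Q}$ are the centroids of its cells, and its thresholds $b_i^{\rm Q}$ are the midpoints of adjacent levels. Its error is $\sigma^2D_N$, where $D_N$ is strictly decreasing and $N^2D_N\to\sqrt3\pi/2$ [14].

**Lemma 1.** *There is $C_3$ such that, for $N\le N_\sigma:=\lfloor\sigma/(C_3\ell)\rfloor$ and $1\le i<N$,*
$$2L\ell\le b_i^{\rm Q}-c_i^{\rm Q}\le\sigma,\qquad |b_i^{\rm Q}|\le L_0\sigma\ell.$$

*Proof.* See the appendix. ∎

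Consider a nondecreasing $f$ and thresholds $-\infty=b_0<\dots<b_N=\infty$. Put
$$B_i=(b_{i-1},b_i),\qquad c_i=\mathbb E[V\mid X\in B_i],\qquad \bar x_i=\mathbb E[X\mid X\in B_i].$$
We call $f$ *separated with $N$ cells* if some choice of thresholds has the following two properties. The small constant $\alpha_0\le1/100$ is fixed in the proofs of Lemmas 10 and 11.

**Property 1.** For all $i$, $|c_i-\bar x_i|\le10$. For $1\le i<N$, we have $|b_i|\le2L_0\sigma\ell$, and both $b_i-c_i$ and $c_{i+1}-b_i$ lie in $[L\ell,3C_0\sigma]$.

**Property 2.** For some $\alpha\le\alpha_0$, we have $|f(x)-c_i|\le\alpha(1+|x-c_i|/\sigma)$ on each $B_i$.

**Theorem 1.** *Assume (4) and $1\le N\le N_\sigma$. There is exactly one equilibrium $(f_N,g_N)$ with $f_N$ separated with $N$ cells. It is a local minimum, $f_N$ is odd, and $f_1$ is linear. Uniformly in $N$:*

*i) its levels and finite thresholds are within $O(1/\ln\sigma)$ of $c_i^{\rm Q}$ and $b_i^{\rm Q}$;*

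*ii) $|f_N(x)-c_i-r(x-c_i)|\le\sigma^{-2}$ for $x\in B_i$ with $|x|\le\sigma^{3/2}$;*

*iii) $U(f_N,g_N)=(1+o(1))k^2\sigma^2D_N$.*

*Proof.* See the appendix. ∎

The existence part adapts the invariant-set method of [11]. The equilibria constructed there are separated when they have at most $N_\sigma$ levels, so they belong to this family.

## IV. Classification of Local Minima and Performance Guarantees

Our main result is that this family contains every poor local minimum.

**Theorem 2.** *There is $A=A(K)$ such that the following holds under (4). Every stable equilibrium, and in particular every local minimum, either is one of the pairs $(f_N,g_N)$, $1\le N\le N_\sigma$, or satisfies*
$$U(f,g)\le Ak^2\ln\sigma\le A^2U^*.$$

*Proof.* See the appendix. ∎

**Corollary 1.** *Let $\sigma\to\infty$ under (4), and take $A$ large enough.*

*i) For fixed $j$ and large $\sigma$, the $j$ costliest local minima are $(f_1,g_1),\dots,(f_j,g_j)$, in that order.*

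*ii) If $u\to0$ and $u\ge Ak^2\ln\sigma$, the number of local minima with cost above $u$ is*
$$(1+o(1))\,k\sigma\Big(\frac{\sqrt3\,\pi}{2u}\Big)^{1/2}.$$

*Proof.* Combine Theorems 1 and 2 with the properties of $D_N$. For large $A$, the displayed number is less than $N_\sigma/2$. ∎

When $k\sigma=1$, the costs of the worst local minima thus tend to $1,\ 0.363\ldots,\ 0.190\ldots$, and so on. In this case there are two best linear strategies, with slopes near $0$ and near $1$, and both are equilibria [1]. The first is the worst local minimum of the whole problem, and the second is not stable. In particular, stability cannot be dropped from Theorem 2.

The $L^2$ topology allows large changes on rare states, and such changes improve every $f_N$. That a linear tail is incompatible with global optimality in this regime is known; see [9, Sections 1.4 and 2.4]. The classification turns this observation into a guarantee for all $L^2$ local minima.

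**Corollary 2.** *Under (4), every local minimizer of $f\mapsto\min_gU(f,g)$ in the norm of $L^2(\rho)$ has cost at most $A^2U^*$.*

*Proof.* See the appendix. ∎

## V. Stability Analysis

Fix a stable equilibrium and define
$$R(x)=\min_a\sqrt{(x-a)^2+J(a)/k^2},\qquad S(x)=\mathbb E[V-X;\,X>x]. \tag{5}$$
The function $R$ is 1-Lipschitz. By the envelope theorem,
$$(R^2)'=2(x-f),\qquad S'=\rho\,(x-f),\qquad U=k^2\,\mathbb ER(X)^2. \tag{6}$$

The leader's first-order condition is
$$k^2(x-a)=\tfrac12J'(a)=\mathbb E\big[(a-g(a+Z))(1-g'(a+Z))\big].$$
Since $V-g(Y)$ is orthogonal to functions of $Y$, we get $S(\pm\infty)=0$ and, for every $y_1$,
$$k^2S(b)=\mathbb E\big[(V-g(Y))(g'(Y)-1)(1_{X>b}-1_{Y>y_1})\big]. \tag{7}$$
The moments of $V-g(Y)=\mathbb E[Z|Y]-Z$ and $g'(Y)=\operatorname{Var}(Z|Y)$ are bounded by absolute constants. Hence
$$|S(b)|\le C\sigma^2\,\mathbb P(1_{X>b}\ne1_{Y>y_1})^{1/2}. \tag{8}$$

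The slowly varying quantity mentioned in the introduction is $\Lambda=R^2/2-S/\rho$. From (6),
$$\Lambda'=-\frac{xS}{\sigma^2\rho},\qquad(\rho\Lambda)'=\tfrac12\rho'R^2,\qquad \rho\Lambda\le\rho(0)\Lambda(0)=\frac{\mathbb E[|X|R(X)^2]}{4\sigma^2}. \tag{9}$$
Reflecting $f$ to $-f(-x)$ replaces $R(x)$ and $S(x)$ by $R(-x)$ and $S(-x)$. Each statement below therefore has a mirror image.

Stability enters only through the next lemma. Put $\psi_a(y)=(a-g(y))\phi(y-a)$.

**Lemma 2.** *If $(x,a),(x',a')\in\Gamma$ and $a<a'$, then*
$$\int\frac{(\psi_a-\psi_{a'})^2}{p}\,dy\le\frac{k^2(a'-a)}{\min\{\rho(x),\rho(x')\}}. \tag{10}$$

*Proof.* See the appendix. ∎

The next two lemmas hold for every equilibrium. The first says that noise pushes the two sides of a jump apart. The second says that a leader who falls far behind the state never catches up.

**Lemma 3.** *If $f$ jumps at $b$ by $\Delta\ge20$ and $J(f(b\pm))\le\Delta^2/26$, then $S(b)\ge0$.*

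*Proof.* See the appendix. ∎

**Lemma 4.** *Let $\bar R(x)=C_0(\sigma+|x|\sigma^{-1/2})$. Let $x^+\in[0,\infty]$ be the first $x\ge0$ with $R(x)\ge\bar R(x)$, and define $x^-\le0$ symmetrically. Then $x^-<0<x^+$, and $f(x+)\le x-\bar R(x)/4$ for $x\ge x^+$. In particular, $S<0$ outside $(x^-,x^+)$.*

*Proof.* See the appendix. ∎

Let $I=[x^-,x^+]\cap[-3L_0\sigma\ell,3L_0\sigma\ell]$, so that $R\le2C_0\sigma$ on $I$. Let $I^*$ be the open $\sigma\ell^{1/2}$-neighborhood of $I$.

A *gap* is a point of $I^*$ at which $f$ jumps by more than $\ell$. It is *long* if the jump exceeds $L\ell$, and *short* otherwise. The gaps cut $I^*$ into finitely many intervals, called *steps*. A step is *complete* if both its ends are gaps.

**Lemma 5.** *On each step, $f$ rises by at most $\eta:=\sigma^{-0.9}$. Every gap $b$ satisfies $S(b)\ge0$, $x^-<b<x^+$ and $R(b)\le2C_0\sigma$. At a long gap, $S(b)\le\sigma^{-10n}$.*

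*Proof.* See the appendix. ∎

Since $|x-f|\le R$, a step meets $I$ in an interval of length at most $5C_0\sigma$. A second use of (10) bounds the follower's error on a step, however small the probability of that step.

**Lemma 6.** *On a complete step $B$, we have $\sqrt{J(f(x))}\le k(|B|+C_1\ell)$. If also $|B|\le4L\ell$, then $R\le C_2\ell$ on $B$.*

*Proof.* See the appendix. ∎

**Lemma 7.** *A short gap $b$ with $|b|\le\frac52L_0\sigma\ell$ has $R(b)\le C_2\ell$.*

*Proof.* See the appendix. ∎

Fix $C_4$ large compared with $L,C_1,C_2,C_3$. Call a gap $b$ *low* if $|b|\le2L_0\sigma\ell$ and $R(b)\le C_4\ell$. The two alternatives of Theorem 2 correspond to the presence or absence of a low gap.

**Lemma 8.** *If there is a low gap, then $U\le Ck^2\ell^2$.*

*Proof.* See the appendix. ∎

**Lemma 9.** *If there is no low gap, then $f$ is separated with $N\le N_\sigma$ cells.*

*Proof.* See the appendix. ∎

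## VI. Best Response Analysis

It remains to analyze separated strategies. On the cell $B_i$, write $W=V-c_i$.

**Lemma 10.** *Let $f$ be separated with parameter $\alpha$, let $g$ be its conditional mean, and let $\|\tilde g-g\|_\infty\le\sigma^{-10}$. Put*
$$\varepsilon=\alpha^2+\sigma^{-2},\qquad \beta_i=\varepsilon\,\mathbb E[|W|+W^2\mid B_i]+\varepsilon^2.$$
*Let $c_i+w$ be an optimal action against $\tilde g$ at the state $c_i+\xi$, where $c_i$ is the level nearest to that action. Then either*
$$|w|<1\quad\text{and}\quad w=(1+O(\varepsilon))r\xi+O(\beta_i), \tag{11}$$
*or $|\xi|\ge\sigma^2/C$ and $0\le w/\xi\le3r$. If $\alpha=O(1/\sigma)$, the best response passes from level $i$ to level $i+1$ at $(c_i+c_{i+1})/2+O(\sigma^{-2})$.*

*Proof.* See the appendix. ∎

For $N\le N_\sigma$, let $\mathcal A_N$ be the set of nondecreasing $f$ that admit thresholds with
$$|b_i-b_i^{\rm Q}|\le2,\qquad|c_i-c_i^{\rm Q}|\le1,\qquad|f(x)-c_i|\le3r(\ell+|x-c_i|)\ \text{ on }B_i.$$
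By Lemma 1, these strategies are separated with $\alpha=O(1/\sigma)$.

**Lemma 11.** *If $f\in\mathcal A_N$ and $\tilde g$ is as in Lemma 10, then the best response to $\tilde g$ lies in $\mathcal A_N$. Every equilibrium that is separated with $N\le N_\sigma$ cells lies in $\mathcal A_N$ and satisfies Theorem 1(i).*

*Proof.* See the appendix. ∎

**Lemma 12.** *The set $\mathcal A_N$ contains at most one equilibrium strategy.*

*Proof.* See the appendix. ∎

## VII. Conclusions

For large $\sigma$ and $k\sigma$ of order one, the local minima whose cost exceeds a fixed multiple of the optimum form a single sequence of slopey Lloyd–Max quantizers. Each can be improved by a change far in the tail, so every $L^2$ local minimum is within a constant factor of optimal. Our constants are large, and the results do not cover the benchmark $\sigma=5$. We have not classified the unstable equilibria or the local minima of cost at most $Ak^2\ln\sigma$.

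## Appendix

We begin with two facts that are used repeatedly.

**Fact A.** Let $B$ be an interval and $x_*$ the point of its closure nearest to $0$. Given $X\in B$, the variable $|X-x_*|$ is stochastically smaller than the unconditioned $|X|$. The partial derivatives of the centroid with respect to the finite endpoints are nonnegative and sum to $1-\operatorname{Var}(X|B)/\sigma^2$.

Suppose also that $|x_*|\le2L_0\sigma\ell$ and $|B|\ge t$, where $\ell\le t\le\sqrt\sigma$. Then $\mathbb P(B)\ge\sigma^{-n}$, and the conditional density is at most $(2/t)e^{-(x-x_*)^2/2\sigma^2}$, because $\rho$ is nearly constant within distance $t$ of $x_*$. Hence the centroid is at least $t/4$ from each end, and the variance is at least $t^2/48$. As for every log-concave law, the standard deviation is comparable to the reciprocal of the maximal density.

**Fact B.** Let $f$ be nondecreasing and let $(R^2)'=2(x-f)$. Consider a finite chain of adjacent intervals $B$, each with the following properties:

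- $|B|\le5C_0\sigma$, and $f$ rises by at most 1 on $B$;
- $|\mathbb E[X-V\mid B]|\le\sigma^{-10}$;
- $R_0\le R\le\min\{3|B|,2C_0\sigma\}$ at both ends, where $R_0\ge\ell$.

Then the chain has at most $C\sigma/R_0+2$ intervals, and its part in $[\sigma\ell,\infty)$ has length at most $(L_0-2)\sigma\ell$.

*Proof.* Let $B=(b,b')$ with $b\ge\sigma$. Let $G$ be the conditional distribution function on $B$ minus the uniform one. It is concave, vanishes at both ends, and is at least $\frac12\tanh(b|B|/4\sigma^2)$ at the midpoint. Integration by parts gives
$$\frac1{|B|}\int_B(x-f)\,dx-\mathbb E[X-V\mid B]=\int_BG\,(dx-df)\ge\Big(\frac{|B|}2-1\Big)\max G.$$
Therefore
$$R(b')^2-R(b)^2\ge\tfrac13|B|^2\tanh\big(b|B|/4\sigma^2\big).$$
Since $R(b')\le3|B|$, each such interval lowers $1/R$ by at least $1/(C\sigma)$. At most $6\sigma/R_0+2$ intervals meet $(-\sigma,\sigma)$. With the mirror image, this gives the count.

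Now let $b\ge\sigma\ell$. An interval with $|B|\le4\sigma/\ell$ raises $\ln R^2$ by at least $\ell|B|/(162\sigma)$. The total rise is at most $3\ell^2$, so these intervals have total length at most $486\sigma\ell$. A longer interval raises $R^2$ by at least $|B|\sigma/\ell$, so the longer ones have total length at most $4C_0^2\sigma\ell$. At most one interval straddles $\sigma\ell$. ∎

**Proof of Lemma 1.** Let $f$ be the Lloyd–Max quantizer and $R$ the distance to the nearest level. Define $S$ and $\Lambda$ as before. The differential identities in (6), and hence (9), remain valid.

Here $S\le0$, with equality at the thresholds. So at each threshold,
$$R^2=2\Lambda\ge2\Lambda(0)\ge\frac1{C\sigma}\int_\sigma^{2\sigma}R^2\,dx\ge\frac{\sigma^2}{CN^2}.$$
This gives the lower bound for large $C_3$. The upper bound follows from Fact A, applied to the cell on the outer side of the threshold. Fact B and symmetry then bound the thresholds. ∎

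**Proof of Lemma 2.** Put $x_t=x+t\zeta(x)$, $f_t(x)=f(x_t)$ and $H(a)=\int\psi_ah$. Then
$$U(f_t,g+th)=U(f_t,g)-2t\,\mathbb EH(f_t(X))+t^2\,\mathbb Eh(f_t(X)+Z)^2.$$
By (6), playing $f(x_t)$ at the state $x$ costs an extra $2k^2\int_x^{x_t}(f(x_t)-f(s))\,ds$. By Fubini's theorem, the mean of this quantity is $k^2t^2\int\zeta^2\rho\,df+o(t^2)$.

Also $\mathbb EH(V)=0$, and $X+t\zeta(X)$ has density $\rho-t(\rho\zeta)'+O(t^2)$, with the error supported in a compact set. Stability therefore gives
$$k^2\int\zeta^2\rho\,df+2\int H(f)\,(\rho\zeta)'\,dx+\int h^2p\,dy\ge0.$$
For continuity points $x<x'$ of $f$, let $\rho\zeta$ tend to $1_{[x,x']}$. We obtain
$$k^2\int_x^{x'}\frac{df}\rho+2\int(\psi_a-\psi_{a'})h+\int h^2p\ge0.$$
Optimizing over $h$ and using the unimodality of $\rho$ gives (10). Fatou's lemma extends it to one-sided limits. ∎

**Proof of Lemma 3.** Let $a_\pm=f(b\pm)$, with midpoint $m$. If $g(a_-+1)\ge m$, then $J(a_-)\ge\bar\Phi(1)\Delta^2/4>\Delta^2/26$. Together with the mirror statement, this gives $y_1\in(a_-+1,a_+-1)$ with $g(y_1)=m$.

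Since $V$ avoids $(a_-,a_+)$,
$$g'\ge(g-a_-)(a_+-g). \tag{12}$$
Hence $u=g-m$ satisfies $u(y_1+s)\ge\frac\Delta2\tanh\frac{\Delta s}2$ for $s\ge0$.

By (7), $k^2S(b)$ is the sum of $\mathbb E[(g-V)(g'-1);X\le b,Y>y_1]$ and its mirror image. Condition on $V=a\le a_-$, and put $D=m-a\ge10$, $z=y-a$ and $z_1=y_1-a\ge1$. Integration by parts gives
$$\int_{z_1}^\infty(D+u)(u'-1)\phi\,dz=\int_{z_1}^\infty\Big[\Big(Du+\frac{u^2}2\Big)z-D-u\Big]\phi\,dz\ge D\int_{z_1}^\infty\Big(\frac{uz}2-1\Big)\phi\,dz.$$
This is nonnegative, because
$$\int_{z_1}^\infty uz\phi\,dz\ge\frac\Delta2\tanh\Big(\frac\Delta{2z_1}\Big)\phi\Big(z_1+\frac1{z_1}\Big)\ge10\tanh(10)\,e^{-3/2}\,\frac{\phi(z_1)}{z_1}\ge2\bar\Phi(z_1).\qquad∎$$

**Proof of Lemma 4.** We first show that
$$p(y)\le e^{-kR(y)^2/48}\quad\text{if }R(y)\ge4/k. \tag{13}$$
Let $y_0$ maximize $s\mapsto\ln p(s)-\lambda|s-y|$. Then $\lambda|y_0-y|\le\ln(1/p(y))$. By (3), the convex function $G(z)=\int_{y_0}^{y_0+z}(g-y_0)$ is at most $\lambda|z|+z^2/2$. Hence $|G'(0)|\le\lambda$, and comparing $G(2z)$ with $G(z)$ gives $|G'(z)|\le3\lambda+2|z|$. So $\sqrt{J(y_0)}\le3\lambda+2$, and
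$$R(y)\le\lambda^{-1}\ln(1/p(y))+(3\lambda+2)/k.$$
Taking $\lambda=kR(y)/12$ proves (13).

Now let $x\ge0$ and $R=R(x)\ge\bar R(x)/2$. Suppose that $f(x+)>x-R/4$, and put $\delta=3Re^{-kR^2/192}$. Applying (13) on $[x-R/2,x+R/2]$ gives
$$\mathbb P(|V-x|\le R/3)+\bar\Phi(R/4)\le\delta.$$
Since $kR^2\ge C_0^2(\sigma+x^2/\sigma^2)/(4K)$, a large $C_0$ ensures that $\delta^{1/2}\le e^{-\sigma-x^2/\sigma^2}$.

Let $b=\inf\{s:f(s)>x-R/4\}\le x$. By (8) with $y_1=x$, we have $S(b)\le C\sigma^2\delta^{1/2}$. On the other hand, $\mathbb E[X\mid X>b]\le x+\sigma$, so
$$S(b)\ge(R/3-\sigma)\,\mathbb P(X>b)-R\delta\ge R\big(C^{-1}e^{-x^2/\sigma^2}-\delta\big).$$
The two bounds are incompatible.

Thus $f(x+)\le x-R(x)/4$ wherever $x\ge0$ and $R\ge\bar R/2$. There $R'\ge1/4>\bar R'$ almost everywhere by (6), so the inequality $R\ge\bar R$ persists beyond $x^+$. Finally, $R(0)\ge\bar R(0)$ would give $f(0+)<0<f(0-)$, which is impossible. ∎

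**Proof of Lemma 5.** In (10), put $\Delta=a'-a$, $d=\Delta/2$ and $m=a+d$. Then
$$(\psi_{a'}-\psi_a)(m+z)=2\phi(z)e^{-d^2/2}\sinh(dz)\,\big[d\coth(dz)-g(m+z)+m\big].$$
Let $z_0=1/(1+d)$. Since $g$ increases, the bracket has derivative at most $-1/(2z_0^2)$ on $[z_0/2,z_0]$. The square of the whole expression therefore has integral at least $d^2z_0e^{-d^2}/C$ over that interval. Hence
$$\frac\Delta{1+\Delta}e^{-\Delta^2/4}\le Ck^2\,\frac{\max_{|y-m|\le1}p(y)}{\min\{\rho(x),\rho(x')\}}. \tag{14}$$

Next we claim that, for $(x,a)\in\Gamma$ with $x\in I^*$,
$$\mathbb P(|V-a|\le\sigma)\le\sigma^{1+o(1)}\rho(x). \tag{15}$$
Take $x\ge0$ and put $x_1=\min\{x,\sup I\}-6C_0\sigma$. If $x_1<0$, then $\sigma\rho(x)=\sigma^{-o(1)}$ and the claim is trivial. Otherwise, the bound on $R$ in $I$ gives $f(x_1+)<a-\sigma$. The probability is then at most
$$\mathbb P(X>x_1)\le2\sigma\rho(x_1)\le\sigma e^{C\ell^{3/2}}\rho(x),$$
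which proves (15).

If $x,x'\in I^*$ and $\Delta\le\ell$, then (15) bounds the right side of (14) by $\sigma^{-1+o(1)}$. This forces $\Delta\le\eta$. So no two actions over $I^*$ are at a distance in $(\eta,\ell]$, which proves the first assertion.

At a gap, $J(f(b\pm))\le k^2R(b)^2\le C\ell$, so Lemma 3 gives $S(b)\ge0$. Lemma 4 then gives $x^-<b<x^+$, and so $R(b)\le\bar R(b)\le2C_0\sigma$. For a long gap, apply (8) with $y_1$ at the middle of the jump. ∎

**Proof of Lemma 6.** Put $P=\mathbb P(B)$ and $\omega=P/\inf_B\rho$. By (15), $\omega\le\sigma^{1+o(1)}$. At the right end of $B$, let $f$ jump from $a$ to $a'=a+\Delta$, with midpoint $m$. Write $\phi_a(y)=\phi(y-a)$. We first prove
$$J^+:=\int(g-a)_+^2\phi_a\le Ck^2(\ell\omega+1). \tag{16}$$

By Lemma 5, $J(a),J(a')\le C$ and $\Delta\le C\sigma$. Since $g$ increases, $|g-a|\le C$ on $[a-3,a+3]$, and similarly near $a'$. The last identity in (3), with $t=\pm1$, now has two consequences. First, $g'\le C\Delta^2$ on $[a,a']$. Second, $B$ has posterior probability at least $1/2$ when $|y-a|\le2$, so $p(y)\le P$ there.

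Choose $y_0<y_1$ with $g(y_0)=a$ and $g(y_1)=m$. Then $z_1=y_1-a$ lies in $[1,\Delta-1]$. The function $\ln(p/\phi_a)$ has derivative $g-a$, so it is minimal at $y_0$. By (12), it rises by at most 1 on $[y_0,y_1]$. Hence $p\le CP\phi_a$ on this interval. There we also have $\psi_a\le0\le\psi_{a'}$, so (10) gives
$$\int_{y_0}^{y_1}(g-a)^2\phi_a\le Ck^2\Delta\omega.$$
Since $g-a\ge\Delta/4$ on $[y_1-1/(C\Delta),y_1]$, it follows that $\phi(z_1)\le Ck^2\omega$. In particular, $z_1\ge\ell$.

For $y\ge a'$ we have $\phi_a\le e^{-\Delta^2/2}\phi_{a'}$. So, for $1\le z\le\Delta-1$,
$$\int_{a+z}^\infty(g-a)^2\phi_a\le C\Delta^2\big(\bar\Phi(z)+e^{-\Delta^2/2}\big)\le C\Delta^2\phi(z)/z. \tag{17}$$
Taking $z=z_1$ gives $J^+\le Ck^2\omega\Delta^2/\ell$. This proves (16) if the gap is short or if $P\le\sigma^{-2n}$. In the remaining case, Bayes' rule gives
$$g(a+\Delta/3)-a\le\frac{\Delta\,\phi(2\Delta/3)}{P\,\phi(\Delta/3+1)}\le\sigma^{-2},$$
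and (17) with $z=\Delta/3$ proves (16).

By (14) and the bound $p\le P$, the rise of $f$ on $B$ is at most $Ck^2\omega$. Combining this with (16), its mirror image and the monotonicity of $g$, we get
$$\sqrt{J(f(x))}/k\le Ck\omega+C\sqrt{\ell\omega+1}\quad\text{on }B.$$
If $|B|\le\sigma/\ell$, then $\omega\le C|B|$. Otherwise the right side is at most $\sigma^{1/2+o(1)}\le|B|$. Either way the first assertion follows.

Finally, let $B=(b,b')$ have length at most $4L\ell$, so that $J(a)\le Ck^2\ell^2$. If $a\ge b'$, indifference at $b'$ gives
$$J(a)/k^2\ge(a'-b')^2-(a-b')^2\ge2\ell(a-b').$$
Thus $f\le b'+C\ell$ on $B$, and symmetrically $f\ge b-C\ell$. Hence $R\le C_2\ell$. ∎

**Proof of Lemma 7.** We use the following consequence of (6). Suppose that $\ell\le h\le C\ell$, $b\in I^*$, $x\ge b+3h$, and $f\le b+h$ on $(b,x)$. Then
$$R(x)>R(b),\qquad S(x)\ge S(b)+\rho(b). \tag{18}$$
Indeed, $\rho$ is nearly constant on $[b,b+3h]$, and beyond that interval the integrands are positive.

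Call a gap $b'$ *bad* if it is short, $f(b'-)\le b'$, and $R(b')>C_2\ell$. If the lemma fails at $b$, we may assume by reflection that $b$ is bad.

By Lemma 6, a complete step that follows a bad gap is longer than $4L\ell$. Apply (18) with $h=L\ell+1$. The next gap has $S\ge\sigma^{-n}$, so it is short by Lemma 5, and it is bad. Hence all gaps to the right of $b$ are bad, and
$$f(x)\le b+h+(x-b)/3\quad\text{for }x\in I^*,\ x>b.$$
Since $x-f\le2C_0\sigma$ on $I$, this forces $\sup I=x^+<b+4C_0\sigma$. The last step is then longer than $\sigma\ell^{1/2}$, and (18) gives $S(\sup I^*)>0$. This contradicts Lemma 4. ∎

**Proof of Lemma 8.** We first show that a step adjacent to a low gap $b$ has length less than $4C_4\ell$. Suppose that the step to the right is at least that long. By (18) with $h=C_4\ell+1$, its right end $x$ has $S(x)\ge\sigma^{-n}$, so $x<x^+$. Since
$$x-b-h\le R(x)\le2C_0\sigma,$$
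the point $x$ lies in $I$ and is a gap with $R(x)>C_4\ell$. By Lemmas 5 and 7 it is neither long nor short, a contradiction. Hence both adjacent steps are complete, and $R\le5C_4\ell$ on them.

Next we show that $\Lambda(0)\le C\ell^2$. Recall that $\Lambda\le R^2/2$ at every gap. If a step whose closure contains $0$ has a low end, the claim follows from the formula for $(\rho\Lambda)'$.

Otherwise, after reflection, let $b$ be the first positive low gap and let $b_0\ge0$ be the preceding gap. Every end of a step meeting $(0,b_0)$ is either a long gap or lies to the left of $x^-$. So $S\le\sigma^{-10n}$ at these ends. On a step whose actions lie in $[c,c+\eta]$, the function $S$ decreases to the left of $c$ and increases to the right of $c+\eta$. Hence $S\le3\eta^2\rho$ on $[0,b_0]$, and (9) gives
$$\Lambda(0)\le\Lambda(b_0)+1\le C\ell^2.$$

By (9), $\mathbb E[|X|R^2]\le C\sigma\ell^2$. It remains to bound $R$ on $[-\sigma,\sigma]$. Since $R$ is 1-Lipschitz, the last inequality gives $R\le C\sqrt{\sigma\ell}$ on $[-3\sigma,3\sigma]$. So the steps meeting $[-\sigma,\sigma]$ are complete and have length at most $C\sqrt{\sigma\ell}$.

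At their ends $R\le C\ell$, by Lemma 7 for short gaps and by (9) for long gaps. On such a step, $R^2$ differs from a convex function by at most $2\eta|B|\le1$. Thus $R\le C\ell$ on $[-\sigma,\sigma]$, and (6) finishes the proof. ∎

**Proof of Lemma 9.** *The central steps.* By Lemmas 6 and 7, all gaps in $[-2L_0\sigma\ell,2L_0\sigma\ell]$ are long, and the steps $B$ between them are longer than $4L\ell$. By Lemma 5, $|\mathbb E[X-V\mid B]|\le\sigma^{-10}$. Hence $|x-f|\le|B|+1$ on $B$, and Lemma 6 gives
$$C_4\ell<R\le2|B|+1+C_1\ell$$
at both ends. For large $C_4$ this implies $R\le3|B|$, so Fact B applies with $R_0=C_4\ell$.

A step meets $I$ in length at most $5C_0\sigma$. It follows that all gaps lie in $[-L_0\sigma\ell,L_0\sigma\ell]$ and that $I=[x^-,x^+]$. Take the gaps as thresholds. For large $C_4$, Fact B gives $N\le N_\sigma$. Lemma 5 gives $|c_i-\bar x_i|\le\sigma^{-10}$ for every cell, including the unbounded ones. By Fact A, each $c_i$ is at least $L\ell$ from the ends of its cell.

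*The tails.* Put $c=f(x^++)$, $\tau=\alpha_0/2$ and $T(x)=(x-x^+)/\sigma$. Then $J(c)\le C$ and $\sigma\le x^+-c\le2C_0\sigma$. We claim that
$$f(x)\le c+\tau T(x)\quad\text{whenever }T(x)\ge1. \tag{19}$$
Otherwise, let $x_1$ be the infimum of the failures, and put $T=T(x_1)$. By Lemma 5, $T\ge\ell^{1/2}$.

Let $P=\mathbb P(X>x^+)$, so that $\mathbb P(T(X)>t)\le Pe^{-t^2/2}$. The states with $0<T(x)<1$ give $p(c+T/2)\ge\frac12P\phi(T/2)$. A state $x<x_1$ with $f(x)>c+\tau T/8$ has $T(x)>T/8$ and $f(x)\le c+\tau T$. Treating these states and those beyond $x_1$ separately in Bayes' rule, we get
$$g(c+T/2)-c\le\frac{\tau T}8+CTe^{\tau T^2/2-T^2/128}+CTe^{T^2/8-T^2/2}\le\frac{\tau T}4.$$
Hence $J(a)\ge(a-c)^2/8$ for $a-c\in[\tau T/2,T/2]$.

On the other hand, an action $a\ge c$ that is optimal at $x_1$ is no worse than $c$, so
$$J(a)\le C+CT(a-c)/\sigma. \tag{20}$$
Thus no such action lies in $c+[\tau T/2,T/2]$. Since $f(x_1-)\le c+\tau T\le f(x_1+)$, we get $f(x_1+)>c+T/2$. By (20), this jump satisfies the hypotheses of Lemma 3. So $S(x_1)\ge0$, contrary to Lemma 4. This proves (19).

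By (19), its mirror image and Lemma 5, $c_N=c+o(1)$, and similarly for $c_1$. Property 2 and the remaining upper bounds in Property 1 follow. ∎

**Proof of Lemma 10.** *One cell.* Let $\nu_i$ be the law of $W$ given $B_i$. Put
$$M_i(u)=\int e^{uw-w^2/2}\,\nu_i(dw),\qquad\gamma_i=M_i'/M_i,\qquad j_i(w)=\mathbb E(w-\gamma_i(w+Z))^2.$$
Thus $\gamma_i$ is the estimator of a follower who knows the cell. By Fact A, $\nu_i$ is centered and sub-Gaussian with parameter $C\alpha$. With Jensen's inequality, this gives
$$-C\alpha^2\le\ln M_i(u)\le C\alpha^2u^2.$$
By convexity of $\ln M_i$, we get $|\gamma_i(u)|\le C\varepsilon(1+|u|)$.

Let $\bar\gamma_i(w)=\mathbb E\gamma_i(w+Z)$. Differentiating the Gaussian kernel shows that its first two derivatives are $O(\varepsilon(1+|w|))$. Since $\int\bar\gamma_i\,d\nu_i=0$, it follows that $\bar\gamma_i(0)=O(\beta_i)$. From $j_i=w^2-2w\bar\gamma_i+\mathbb E\gamma_i(w+Z)^2$ we obtain
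$$j_i(0)=O(\varepsilon^2),\qquad j_i'(0)=O(\beta_i),\qquad j_i''=2+O(\varepsilon)\ \text{ on }[-1,1]. \tag{21}$$

*Interaction between cells.* Let $y=c_i+u$ and $u_j=y-c_j$. The posterior probability $q_j$ of $B_j$ is proportional to $\mathbb P(B_j)\phi(u_j)M_j(u_j)$. For small $\alpha_0$ and any $\theta\in[0,1]$,
$$q_j\le C\sigma^n\exp\big(\theta(u^2/2-0.49u_j^2)\big). \tag{22}$$
Define
$$e_i(u)=g(y)-c_i-\gamma_i(u)=\sum_{j\ne i}q_j\big(u-u_j+\gamma_j(u_j)-\gamma_i(u)\big).$$
Use (22) with $\theta=1/2$, together with $u^2+u_j^2\ge2L^2\ell^2$ and $N\le C\sigma$. This gives $|e_i(u)|\le\sigma^{-100}e^{u^2/3}$. Also $|e_i(u)|\le\sigma^2(1+|u|)$, since all levels are $O(\sigma\ell)$.

With $J_i(w)=J(c_i+w)$, we have $J_i-j_i=\int e_i\,(e_i+2\gamma_i-2w)\,\phi(u-w)\,du$. Therefore
$$|(J_i-j_i)^{(s)}(w)|\le\sigma^{-90}e^{2w^2}\qquad(0\le s\le3). \tag{23}$$
Let $\tilde J$ be the risk against $\tilde g$. On $[c_i-1,c_i+1]$, the difference $\tilde J-J$ and its first two derivatives are $O(\sigma^{-10})$. So (21) also holds for $\tilde J(c_i+\cdot)$.

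*Actions away from the levels.* Let $c_i$ be the level nearest to $c_i+w$, and let $|w|\ge1$. Take $\alpha_0$ so small that $|W|\le1/4$ at the finite ends of the cells. By (12), $g$ crosses each interval $[c_j+\frac12,c_{j+1}-\frac12]$ within a $y$-interval of length at most 1. Hence $\tilde J(c_i+w)\ge w^2/10$ between levels. Beyond $c_N$, the bound $g(c_N+u)\le c_N+\gamma_N(u)$ gives $\tilde J(c_N+w)\ge(1-C\varepsilon)w^2$. The same holds below $c_1$.

*The best response.* An optimal action satisfies $\tilde J(c_i+w)\le C\varepsilon^2+2k^2\xi w$. If $|w|\ge1$, this forces $\xi w>0$ and $|\xi|\ge\sigma^2/C$. Say $\xi>0$. Comparison with the action $c_N$ shows that $i=N$, and then $w\le3r\xi$. If $|w|<1$, the first-order condition and (21) give (11).

When $\alpha=O(1/\sigma)$, (21) also gives, for $|\xi|\le2\sigma^{3/2}$,
$$\kappa_i(\xi):=\min_{|w|\le1}\{k^2(\xi-w)^2+\tilde J(c_i+w)\}=r\xi^2+O\big(\sigma^{-4}(1+|\xi|)\big). \tag{24}$$
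So the leader uses the level nearest to the state, up to an error $O(\sigma^{-2})$ in distance. Monotonicity extends this to the tails. ∎

**Proof of Lemma 11.** Let $s_i\ge\ell/C$ be the standard deviation of $X$ on the $i$th Lloyd–Max cell. By Fact A, moving the ends of that cell by at most 2 changes its standard deviation by a bounded factor. For $f\in\mathcal A_N$ we therefore have $\beta_i=O(\sigma^{-4}s_i)$.

Mark the data of the best response with a hat. Lemma 10 gives $|\hat b_i-b_i^{\rm Q}|\le1+C\sigma^{-2}$. By Fact A, the new centroid $\hat x_i$ satisfies
$$|\hat x_i-c_i^{\rm Q}|\le\big(1-s_i^2/(C\sigma^2)\big)(1+C\sigma^{-2}).$$
The states with $|\xi|\ge\sigma^2/C$ contribute only $O(e^{-\sigma^2/C})$ to conditional means. Averaging (11) thus gives
$$\hat c_i=(1-r)c_i+r\hat x_i+O(\sigma^{-4}s_i).$$
Hence
$$|\hat c_i-c_i^{\rm Q}|\le1-\sigma^{-4}(s_i^2/C-Cs_i-C)<1.$$
Also $|\hat c_i-c_i|=O(r)$, so Lemma 10 gives the third condition in the definition of $\mathcal A_N$.

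Now let $f$ be a separated equilibrium, and take the least $\alpha$ in Property 2. Lemma 10 gives $|W|\le3r|\xi|+C\varepsilon$, so $\alpha\le C/\sigma+C\alpha^2$. These constants do not depend on $\alpha_0$. For small $\alpha_0$ we conclude that $\alpha=O(1/\sigma)$ and $|W|\le3r(\ell+|\xi|)$.

Orthogonality within the cell gives $\int j_i'\,d\nu_i=0$. Averaging the first-order condition therefore yields
$$2k^2(\bar x_i-c_i)=\int(J_i-j_i)'\,d\nu_i. \tag{25}$$
By (23), $|\bar x_i-c_i|\le\sigma^{-80}$.

Let $t=\max_i|c_i-c_i^{\rm Q}|$. By Lemma 10, the thresholds differ from the $b_i^{\rm Q}$ by at most $t+C\sigma^{-2}$. Applying Fact A along the segment between the two partitions gives
$$t\le\big(1-\ell^2/(48\sigma^2)\big)(t+C\sigma^{-2})+\sigma^{-80}.$$
Thus $t\le C/\ell^2$, which proves the second assertion. ∎

**Proof of Lemma 12.** Take two equilibria in $\mathcal A_N$, and mark the second with a tilde. Let $d_b$ and $d_c$ be the largest differences between their finite thresholds and between their levels, with $d_b=0$ if $N=1$. Put
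$$d_\nu=\max_i\,\sup\Big\{\int F\,d(\nu_i-\tilde\nu_i):|F''(w)|\le e^{100w^2}\Big\}.$$
This is finite because the laws are centered and sub-Gaussian with parameter $O(1/\sigma)$. Let $d=d_b+d_c+d_\nu$ and $d'=d_\nu+\sigma^{-80}d$.

*The risks.* Interpolate the data $(\mathbb P(B_j),c_j,\nu_j)$ linearly, and write a dot for the derivative along the interpolation at fixed $u$. The bounds in the proof of Lemma 10, up to (23), hold along this path. The definition of $d_\nu$ gives
$$|\dot M_j(u)|+|\dot\gamma_j(u)|\le Cd_\nu e^{u^2/50}.$$
Also $0\le\gamma_j'\le M_j''/M_j\le Ce^{u^2/50}$, and $\mathbb P(B_j)$ has logarithmic derivative $O(d_b)$.

The logarithmic derivative $z_j$ of $\mathbb P(B_j)\phi(u_j)M_j(u_j)$ is thus $O(de^{u_j^2/50})$. We have $\dot q_j=q_j(z_j-\sum_lq_lz_l)$. Use (22) with $\theta=1/2$ for $q_j$ and with $\theta=1/20$ for $q_l$. As before, this gives $|\dot e_i(u)|\le d\sigma^{-100}e^{u^2/3}$. So (23) holds, with an extra factor $d$, for the derivative along the path. Together with the formula for $j_i$, this yields
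$$|J_i'-\tilde J_i'|\le Cd'e^{2w^2}\ \text{ on }\mathbb R,\qquad|J_i-\tilde J_i|\le C(|w|+\sigma^{-2})d'\ \text{ on }[-1,1]. \tag{26}$$

*The levels.* Subtract the two versions of (25), and use (23), its derivative along the path, and Fact A. We get
$$d_c\le\big(1-\ell^2/(48\sigma^2)\big)d_b+\sigma^{-80}d. \tag{27}$$

*The thresholds.* In each equilibrium, $\kappa_i(b_i-c_i)=\kappa_{i+1}(b_i-c_{i+1})$, with $\kappa_i$ formed from its own risk. Let $h=b_i^{\rm Q}-c_i^{\rm Q}$. For $|\xi|$ within 3 of $h$, the minimizing $w$ is $O(rh)$. So $\kappa'=2k^2(\xi-w)$ has the sign of $\xi$ and modulus at least $rh$. By (26), the two versions of $\kappa$ differ there by $O(rhd')$.

Subtracting the indifference equations shows that $b_i-\tilde b_i$ is a convex combination of $c_i-\tilde c_i$ and $c_{i+1}-\tilde c_{i+1}$, up to $O(d')$. Hence
$$d_b\le d_c+Cd'. \tag{28}$$

*The shapes.* Fix $i$. For $\xi$ within 3 of the Lloyd–Max cell shifted by $-c_i^{\rm Q}$, let $W(\xi)$ minimize $k^2(\xi-w)^2+J_i(w)$. Here $w$ ranges over $[-1,1]$, extended to infinity on any side on which the cell is unbounded. Choose $W$ to extend $f(c_i+\xi)-c_i$, and define $\tilde W$ in the same way. The proof of Lemma 10 bounds both in modulus by $3r(\ell+|\xi|)$.

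Let $\rho_i$ and $\tilde\rho_i$ be the conditional densities of $\xi$. Take $F$ as in the definition of $d_\nu$; we may assume that $F(0)=F'(0)=0$. Then
$$\int F\,d(\nu_i-\tilde\nu_i)=\int\big(F(W)-F(\tilde W)\big)\rho_i+\int F(\tilde W)(\rho_i-\tilde\rho_i).$$
We have $|F(\tilde W)|\le C\sigma^{-2}e^{\xi^2/8\sigma^2}$. Differentiating the conditional density in its center and endpoints, and using Fact A, gives
$$\int e^{\xi^2/8\sigma^2}|\rho_i-\tilde\rho_i|\le C(d_b+d_c).$$
So the second term is $O(\sigma^{-2}(d_b+d_c))$.

For the first term, restrict to $|\xi|\le m\sigma$, where $m$ is a positive integer. There $|W|,|\tilde W|\le w_m:=Cm/\sigma$. If $\xi_1<\xi_2$ and $W(\xi_2)<\tilde W(\xi_1)$, then adding the two optimality inequalities and using (26) gives
$$\xi_2-\xi_1\le C\sigma^2d'e^{2w_m^2}.$$
The same holds with $W$ and $\tilde W$ exchanged. So, for each $w$, the set of $\xi$ at which $w$ lies strictly between $W(\xi)$ and $\tilde W(\xi)$ has measure at most twice this bound. Integrating against $|F'(w)|\le|w|e^{100w^2}$ gives
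$$\int_{|\xi|\le m\sigma}|F(W)-F(\tilde W)|\,d\xi\le Cd'm^2e^{Cm^2/\sigma^2}.$$
By Fact A, $\rho_i\le(C/\ell)e^{-\xi^2/4\sigma^2}$. Summing over $m$, we obtain
$$d_\nu\le Cd'/\ell+C\sigma^{-2}(d_b+d_c).$$

*Conclusion.* The last inequality gives $d'\le C\sigma^{-2}(d_b+d_c)$. Then (28) gives $d_b\le(1+C\sigma^{-2})d_c$, and (27) gives
$$d_c\le\big(1-(\ell^2/48-C)\sigma^{-2}\big)d_c.$$
For large $\sigma$ this forces $d=0$. The two nondecreasing strategies induce the same law of $V$, so they agree almost everywhere. ∎

**Proof of Theorem 1.** The set $\mathcal A_N$ contains the Lloyd–Max quantizer. By Helly's theorem and dominated convergence, it is sequentially compact under almost everywhere convergence. Along a convergent sequence the first term of (1) converges, and $p(y)\operatorname{Var}(V\mid Y=y)$ converges pointwise. By Fatou's lemma, $\min_gU(f,g)$ attains its minimum over $\mathcal A_N$, at a pair $(f_N,g_N)$.

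Let $\|\tilde g-g_N\|_\infty\le\sigma^{-10}$, and let $\hat f$ be the best response to $\tilde g$. By Lemma 11, $\hat f\in\mathcal A_N$. Hence, for every $\tilde f$,
$$U(\tilde f,\tilde g)\ge U(\hat f,\tilde g)\ge U(f_N,g_N).$$
So $(f_N,g_N)$ is a local minimum, and in particular an equilibrium. Lemmas 11 and 12 give uniqueness and (i). Oddness follows from uniqueness.

The strategy $f(x)=\lambda x$ is an equilibrium when
$$\lambda=\frac{k^2}{k^2+(1+\lambda^2\sigma^2)^{-2}}.$$
This equation has a root in $[r,2r]$. The corresponding strategy is separated with one cell, so it is $f_1$.

Part (ii) follows from (11), since $\beta_i=O(\sigma^{-3})$. By (24) and the Gaussian tail bound, the cost is $(1+o(1))r\,\mathbb E\min_i(X-c_i)^2$. Since $|c_i-c_i^{\rm Q}|\le1$ and $\sigma^2D_N\ge\ell^2/C$, this proves (iii). ∎

**Proof of Theorem 2.** If a stable equilibrium has a low gap, Lemma 8 bounds its cost by $Ck^2\ell^2$. Otherwise, Lemma 9 and Theorem 1 identify it with some $(f_N,g_N)$.

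It remains to show that $U^*\ge k^2\ell^2/C$. A bound of this order is known [3], [11], and it also follows from (14). An optimal pair exists [1] and is stable. Apply (14) with $p\le1$ and $x,x'\in[-\sigma,\sigma]$. The actions over $[-\sigma,\sigma]$ form clusters of diameter $O(1/\sigma)$ that are more than $\ell$ apart. Hence $|x-f(x)|\ge\ell/8$ on at least half of that interval, which gives the bound. ∎

**Proof of Corollary 2.** An $L^2$ local minimizer, paired with its conditional mean, is an equilibrium. Otherwise, switching to a best response on a set of small probability would lower the cost. It is stable because $f\circ(\mathrm{id}+t\zeta)\to f$ in $L^2(\rho)$. By Theorem 2, it suffices to exclude the strategies $f_N$.

For large $M$, replace $f_N(x)$ by $x$ when $x>M$, and replace $g_N(y)$ by $y$ when $y>M/2$. The change in $f_N$ tends to zero in $L^2(\rho)$. At each state $x>M$, the conditional cost falls from at least $k^2x^2/4$ to at most 2. At the other states $V\le M/4$, so their total cost rises by at most
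$$\mathbb E[Z^2;Z>M/4]=o(\mathbb P(X>M))\qquad(M\to\infty).$$
The cost therefore decreases for large $M$. ∎
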